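\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{df}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Privacy without memory: minimax estimation of path functionals of i.i.d.\ processes under componentwise LDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
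We estimate the mean of a bounded path functional from $N$ i.i.d.\ processes observed at $n+1$ dates. Each public release may use only one observation, or two consecutive ones, and the whole record of each individual must be $\eps$-locally differentially private, with $\eps\le1$. For every convex model with uniformly integrable densities, we prove that the minimax risk is the modulus of continuity of the functional for an explicit distance, up to universal constant factors in the risk and in $\eps$. This holds for all $n$ and $N$ and under arbitrary interaction. We evaluate the modulus in three problems. For Brownian motion with a bounded, time-dependent random drift independent of the noise, and releases using two observations, a first-passage probability has minimax rate $N^{-1/6+o(1)}+n^{-1}$. For Brownian motion with a bounded adapted drift, and $n$ at least a power of $N$, the distribution function of the time average has pointwise minimax rate $(\log\log N/\log N)^2$. Both rates are for fixed $\eps$. For arbitrary binary records, estimating to a small constant accuracy the probability that an event ever occurs takes $\exp(\Theta(\sqrt n\log(n/\eps)))$ individuals. The earlier lower bound, proved for local pan-privacy, is linear in $n$.
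\end{abstract}

\tableofcontents

\section{Introduction}

Medical sensors and phones follow the same person for months, and the resulting records are very revealing. Two precautions are commonly recommended: values should be randomized before they leave their owner, and raw values should be erased soon after they are measured. Under either precaution alone, the population mean of a bounded function of the record can be estimated at the parametric rate. This paper determines what it costs to take both.

The first precaution is formalized by local differential privacy (LDP), whose origins are \cite{Warner,DMNS} and whose minimax theory was developed in \cite{DJW}. For linear functionals on convex models, a general principle is available. Without privacy, the minimax risk is the modulus of continuity of the functional in Hellinger distance \cite{DL}. Rohde and Steinberger \cite{RS} proved that under LDP it is the modulus in total variation. Their mechanisms read all the data of an individual at once.

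Amorino, Gloter and Halconruy \cite{AGH} brought the second precaution into the statistics of diffusions. They observe $N$ independent paths, and the $j$-th release of an individual is an $\alpha_j$-private view of two consecutive values. They construct an asymptotically normal estimator of a drift parameter, and they note that individuals are protected when $\alpha_{\rm eff}=\sum_j\alpha_j$ stays bounded. They expect access to the whole path to be statistically preferable, but they give no lower bound, and they set interactive mechanisms aside.

The price of a short memory should be highest for the questions that motivate longitudinal studies. In what proportion of patients does a marker reach a critical level? How is cumulative exposure distributed? These are of the form $\theta(P)=\E_P[F(X)]$ for a bounded functional $F$ of the path. We study them when each release reads $w\in\{1,2\}$ consecutive observations and the releases of an individual are jointly $\eps$-private, with $\eps\le1$.

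Our main result identifies the distance that governs this model. Let $\kappa_k(P,P')$ be the largest difference between the means, under $P$ and $P'$, of a product of $k$ functions bounded by one, each depending on $w$ consecutive observations. Set
\[
D_\lambda(P,P')=\sup_{k\ge1}\Big(\frac\lambda k\Big)^k\kappa_k(P,P'),
\]
and let $\omega_\lambda$ be the modulus of continuity of $\theta$ for $D_\lambda$. Theorem~\ref{th:main} states that, on a convex model with uniformly integrable densities, the minimax risk over all mechanisms and estimators satisfies
\[
\tfrac17\,\omega_{33\eps}(N^{-1/2})\le\cR_N\le\tfrac32\,\omega_{\eps/3}(N^{-1/2}).
\]
The constants do not depend on the number of dates. The lower bound allows arbitrary interaction. The upper bound uses randomized response at dates drawn publicly for each individual.

We then evaluate the modulus in three cases, the first two with $\eps$ fixed.
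\begin{itemize}
\item \emph{First passage.} Let $X=f+W$, where $W$ is a Brownian motion and $f$ is an independent random trend in a H\"older ball of order $\beta\in(1/2,1]$. For $w=2$, the probability of reaching a given level has minimax rate
\[
N^{-\frac{2\beta-1}{4\beta+2}+o(1)}+n^{-\beta}.
\]
A bounded individual drift corresponds to $\beta=1$ and gives the exponent $1/6$.
\item \emph{Time average.} Let $X$ be a Brownian motion with a bounded adapted drift, and let $n$ be at least a power of $N$. The probability that $\int_0^1X_t\,dt\le a$ has minimax rate $(\log\log N/\log N)^2$.
\item \emph{Binary records.} When the law of the record is unrestricted, the number of individuals needed for a small constant accuracy is exponential in the approximate degree of a Boolean functional $F$, up to a logarithmic factor in the exponent. For the occurrence of at least one event it is $\exp(\Theta(\sqrt n\log(n/\eps)))$.
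\end{itemize}
If the mechanism could read the whole record, the rate would be $N^{-1/2}$ in all three cases, apart from the discretization error.

Two earlier works are closest to ours. Amorino and Gloter \cite{AG} introduced componentwise LDP with prescribed levels $\alpha_j$. They bound the divergence between privatized laws by a weighted sum of total variation distances between marginals, and they find optimal rates for joint moments and densities in fixed dimension. We take two ideas from them: comparing laws with equal low-order marginals, and multiplying separate releases to estimate a product. Our contraction inequality uses $\kappa_k$ in place of total variation, which is what makes a general converse possible. It also needs no prescribed levels and no restriction on interaction.

Feldman, McMillan, Rothblum and Talwar \cite{FMRT} study local pan-privacy, which is a special case of our model with $w=1$. For counting the devices on which an event ever occurs, they prove an error bound $\Omega(\sqrt{Nn})$ at $\eps=1$, valid even for streams with at most one event. This forces $N\gtrsim n$. For unrestricted streams, Corollary~\ref{cor:pan} raises the requirement to $\exp(c\sqrt n\log n)$. Separate privatization of the values of a single Gaussian series has been studied in \cite{IR,ILR}, where the budget applies to each value and not to the record.

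Several of our tools are borrowed. The passage from a modulus to an estimator by convex duality follows \cite{DL,JN,RS}. The factorization of an interactive transcript over individuals is used in \cite{DR,JMNR}. The link between approximate degree and laws with equal marginals is in \cite{BIVW}. The first-passage series comes from a classical Volterra equation \cite{BNR,Durbin,Lee}.

Section~\ref{s:frame} describes the models and the mechanisms. Section~\ref{s:results} gives the estimation procedure and the theorems, which are discussed in Section~\ref{s:concl}. Appendix~\ref{s:prelim} states four auxiliary lemmas. The theorems are proved in Appendix~\ref{s:proofs} and the lemmas in Appendix~\ref{s:proofprelim}.

\section{Mathematical framework}\label{s:frame}

\subsection{Setting and assumptions}

Let $X^1,\dots,X^N$ be independent copies of a process $X$ on $[0,1]$, with values in a Polish space $E$ and law $P\in\cP$. The private record of an individual is $\bm X=(X_{j/n})_{0\le j\le n}$. For a function $g$ on $E^{n+1}$ we write $Pg=\E_P[g(\bm X)]$. The target is $\theta(P)=\E_P[F(X)]$, where $F$ is bounded and measurable and may depend on the path between observation dates.

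\begin{ass}\label{a:convex}
The set $\cP$ is convex.
\end{ass}

\begin{ass}\label{a:ui}
The laws of $\bm X$ under $P\in\cP$ have uniformly integrable densities with respect to some probability measure.
\end{ass}

No uniformity in $n$ is required in Assumption~\ref{a:ui}. We use three models, in which $W$ denotes a standard Brownian motion and $B>0$.
\begin{itemize}
\item $\cT(\beta,B)$, for $\beta\in(1/2,1]$, is the set of laws of $X=f+W$, where $f$ is independent of $W$ and has an arbitrary law on
\[
\cH=\{f:\ f(0)=0,\ |f(t)-f(s)|\le B|t-s|^\beta\text{ for all }s,t\in[0,1]\}.
\]
For $\beta=1$ this is the random-effects equation $dX^i_t=b^i(t)\,dt+dW^i_t$ with $|b^i|\le B$.
\item $\cI(B)$ is the set of laws of $X_t=\int_0^tb_s\,ds+W_t$, where $|b|\le B$ and $b$ is progressively measurable for a filtration in which $W$ is a Brownian motion.
\item $\cP_{\rm bin}$ is the set of all laws on $\{0,1\}^{n+1}$, the path being identified with the record.
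\end{itemize}
Each model is convex, since a mixture can be selected by a coin tossed at time zero. In the first two, the densities of $\bm X$ with respect to its law under Wiener measure are bounded in $L^2$. This follows from the Gaussian likelihood for $\cT(\beta,B)$ and from Girsanov's theorem for $\cI(B)$. Hence all three satisfy both assumptions.

\subsection{Problem formulation}

\subsubsection{The local differential privacy formalism}

Fix a window length $w\in\{1,2\}$. A measurable real function on $E^{n+1}$ is \emph{local} if it depends on at most $w$ consecutive coordinates.

A mechanism produces a finite transcript $Z=(Z_1,\dots,Z_L)$ of messages with values in Polish spaces. Message $\ell$ is attached to an individual $i_\ell$ and to a set of at most $w$ consecutive dates. Given the records $x^1,\dots,x^N$ and the earlier messages $z_{<\ell}$, its law is
\[
q_\ell(z_\ell\mid z_{<\ell},x^{i_\ell})\,\nu_\ell(dz_\ell\mid z_{<\ell}).
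\]
Here $\nu_\ell$ is a Markov kernel that does not involve the data. The density $q_\ell$ is measurable, takes values in $(0,\infty)$, and depends on $x^{i_\ell}$ only through the attached dates. Let $\nu$ be the law obtained by composing the $\nu_\ell$. The transcript has $\nu$-density
\begin{equation}\label{eq:rect}
\prod_{i=1}^NG_i(z,x^i),\qquad G_i(z,x)=\prod_{\ell:\,i_\ell=i}q_\ell(z_\ell\mid z_{<\ell},x).
\end{equation}

\begin{df}\label{d:priv}
The mechanism is $\eps$-private if, for $z$ outside a $\nu$-null set, $G_i(z,x)\le e^\eps G_i(z,x')$ for all $i$ and all $x,x'\in E^{n+1}$.
\end{df}

This is the density form of $\eps$-LDP for the whole record. For discrete messages it is equivalent to the usual definition by probabilities of events. The minimax risk is
\[
\cR_N=\inf\,\sup_{P\in\cP}\E_P\big|\widehat\theta(Z)-\theta(P)\big|,
\]
where the infimum runs over $\eps$-private mechanisms with window $w$ and over estimators. Throughout, $\eps\in(0,1]$.

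\subsubsection{Modelling issues}

Messages may depend on all earlier messages of all individuals. They may be void, so the schedule and the division of the budget can be adaptive. They may also ignore the data, which provides public randomness. In particular, different individuals may spend their budgets at different dates. Our procedure uses this freedom, which is absent from \cite{AGH}. The model forbids only a private memory that outlasts the window.

\subsubsection{Effective privacy}

The mechanisms of \cite{AGH} have $w=2$, and they are $\eps$-private when $\alpha_{\rm eff}\le\eps$. Indeed, the densities of an $\alpha_j$-private channel can be chosen between their essential infimum and $e^{\alpha_j}$ times that infimum. Conversely, Definition~\ref{d:priv} implies the protection of a pair of consecutive values considered in \cite[Section 2.2.3]{AGH}, whatever the law of the process. Our lower bounds concern Definition~\ref{d:priv}, and not that weaker, law-dependent property.

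\section{Statistical procedure and main results}\label{s:results}

\subsection{Privatization mechanism and estimation procedure}\label{s:mech}

A \emph{monomial of degree $k$} is a product of $k$ local functions with values in $[-1,1]$. Factors may be constant and may share dates. Consider a finite sum
\[
p=c_0+\sum_sc_sM_s,
\]
where $M_s=g_{s,1}\cdots g_{s,k_s}$ is a monomial of degree $k_s\ge1$. The \emph{cost} of this representation is
\[
\mathsf C=\sum_s|c_s|\,(3k_s/\eps)^{k_s}.
\]
Independently for each individual $i$, draw a public index $S_i$, equal to $s$ with probability $|c_s|(3k_s/\eps)^{k_s}/\mathsf C$. If $S_i=s$, the individual releases conditionally independent signs $Z^i_1,\dots,Z^i_{k_s}$ with
\[
\P(Z^i_l=z\mid\bm X^i,S_i=s)=\frac12\Big(1+\frac{\eps z}{3k_s}\,g_{s,l}(\bm X^i)\Big),\qquad z=\pm1.
\]
Each sign can be released as soon as its window has been observed. The estimator is
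\[
\widehat\theta_p=c_0+\frac{\mathsf C}N\sum_{i=1}^N\operatorname{sign}(c_{S_i})\prod_lZ^i_l,
\]
with $\widehat\theta_p=c_0$ if $\mathsf C=0$.

\begin{lemma}\label{l:mech}
This mechanism is $\eps$-private, and $\E_P|\widehat\theta_p-\theta(P)|\le|Pp-\theta(P)|+\mathsf C/\sqrt N$.
\end{lemma}

\begin{proof}
Put $t=\eps/(3k_s)\le1/3$. Changing the record multiplies the probability of each sign by at most $(1+t)/(1-t)\le e^{3t}$, and there are $k_s$ signs. Given $\bm X^i$ and $S_i=s$, their product has mean $t^{k_s}M_s(\bm X^i)$. Thus $\widehat\theta_p$ has mean $Pp$ and variance at most $\mathsf C^2/N$.
\end{proof}

\subsection{Main result: the minimax risk as a modulus of continuity}

For $k\ge1$ and $\lambda,\delta>0$, define
\begin{gather*}
\kappa_k(P,P')=\sup\{|PM-P'M|:\ M\text{ a monomial of degree }k\},\\
D_\lambda(P,P')=\sup_{k\ge1}(\lambda/k)^k\kappa_k(P,P'),\\
\omega_\lambda(\delta)=\sup\{|\theta(P)-\theta(P')|:\ P,P'\in\cP,\ D_\lambda(P,P')\le\delta\}.
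\end{gather*}
Write $\Pi_P$ for the law of the transcript when the individuals are i.i.d.\ with law $P$.

\begin{thm}\label{th:main}
Let $\eps\in(0,1]$, $w\in\{1,2\}$ and $n,N\ge1$.
\begin{itemize}
\item[(i)] For every $\eps$-private mechanism with window $w$ and all laws $P,P'$,
\[
\KL(\Pi_P\,\|\,\Pi_{P'})\le N\,D_{33\eps}(P,P')^2 .
\]
\item[(ii)] Under Assumptions \ref{a:convex} and \ref{a:ui},
\[
\tfrac17\,\omega_{33\eps}(N^{-1/2})\le\cR_N\le\tfrac32\,\omega_{\eps/3}(N^{-1/2}).
\]
The upper bound holds with the infimum restricted to the procedures of Section~\ref{s:mech}. The lower bound needs neither assumption.
\end{itemize}
\end{thm}

The factor $99$ between the two values of $\lambda$ can be traded for a small change in the sample size. Let $K=\lceil\log N/\log\log N\rceil$. Separating the degrees $k\le K$ from the others gives, for $N$ beyond a universal threshold,
\[
D_{33\eps}\le\max\big(99^KD_{\eps/3},\,2(33/K)^K\big)\le\max\big(99^KD_{\eps/3},\,N^{-1/2}\big).
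\]
Hence, under the same assumptions and with a universal $o(1)$,
\[
\tfrac17\,\omega_{\eps/3}(N^{-1/2-o(1)})\le\cR_N\le\tfrac32\,\omega_{\eps/3}(N^{-1/2}).
\]

\subsection{Particular case: first passage in a heterogeneous population}

The first passage of a Wiener process with an individual drift is a standard model for the time of a clinical event \cite{LW}.

\begin{thm}\label{th:fpt}
Fix $\eps\in(0,1]$, $a,B>0$ and $\beta\in(1/2,1]$. Let $\cP=\cT(\beta,B)$ and $\theta(P)=P(\max_{[0,1]}X\ge a)$, and put
\[
r=\frac{2\beta-1}{4\beta+2}.
\]
For $w=2$, there are constants $c,C,N_0>0$ and a sequence $\eta_N\to0$ such that, for all $n\ge1$ and $N\ge N_0$,
\[
c\,\big(N^{-r-\eta_N}+n^{-\beta}\big)\le\cR_N\le C\,\big(N^{-r+\eta_N}+n^{-\beta}\big).
\]
For $w=1$, the lower bound holds for all $n$, and the upper bound holds for $n\ge N^{10/(2\beta-1)}$.
\end{thm}

The exponent comes from a trade-off in the number $k$ of dates at which an individual answers. With $\gamma=\beta-1/2$, the bias is about $k^{-\gamma k}$ and the standard deviation about $k^k/\sqrt N$. They balance when $k$ is of order $\log N/\log\log N$, at the value $N^{-\gamma/(2+2\gamma)}=N^{-r}$.

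The exponent $1/6$ also appears in \cite{AGH}, for one estimator of a drift parameter. There it is caused by a discretization bias, and Theorem~\ref{th:fpt} says nothing about its optimality in that problem.

\subsection{Particular case: the law of the time average}

\begin{thm}\label{th:auc}
Fix $\eps\in(0,1]$, $a\in\R$, $B>0$, $\zeta>0$ and $w\in\{1,2\}$. Let $\cP=\cI(B)$ and $\theta(P)=P(\int_0^1X_t\,dt\le a)$. There are constants $c,C,N_0>0$ such that, for $N\ge N_0$ and $n\ge N^\zeta$,
\[
c\,\Big(\frac{\log\log N}{\log N}\Big)^2\le\cR_N\le C\,\Big(\frac{\log\log N}{\log N}\Big)^2 .
\]
The lower bound holds for every $n$.
\end{thm}

A device allowed to store one running sum would achieve a polynomial rate here. Without that sum the rate is logarithmic, however often the process is observed.

\subsection{Particular case: binary records}

The \emph{approximate degree} of $F:\{0,1\}^{n+1}\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $F$ at every point. It is of order $\sqrt n$ for $F(x)=\max_jx_j$ \cite{NS}, and of order $n$ for the majority function \cite{Paturi}.

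\begin{thm}\label{th:bin}
Let $\eps\in(0,1]$, $w\in\{1,2\}$ and $\cP=\cP_{\rm bin}$. Let $F$ be a non-constant Boolean function with approximate degree $d$, and let $N^\star$ be the least $N$ such that $\cR_N\le1/20$. For a universal constant $C$,
\[
\frac14\Big(\frac d{33w\eps}\Big)^{2d/w}\le N^\star\le\Big(\frac{2n}\eps\Big)^{Cd}.
\]
In particular, for large $n$ and uniformly in $\eps$, $\log N^\star$ is of order $\sqrt n\log(n/\eps)$ for $F(x)=\max_jx_j$, and of order $n\log(n/\eps)$ for the majority function.
\end{thm}

In an $\eps$-locally pan-private algorithm \cite{FMRT}, each device updates a discrete state from its previous state and the current bit. The sequence of states must be $\eps$-differentially private in the whole stream. Regarding the states as messages gives a mechanism with $w=1$.

\begin{cor}\label{cor:pan}
There is a universal $c>0$ with the following property. Let $n$ be large, $\eps\le1$ and $125\le N\le\exp(c\sqrt n\log(n/\eps))$. Every $\eps$-locally pan-private algorithm that counts, among $N$ streams of length $n+1$, those containing a $1$ has expected error greater than $N/20$ on some input.
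\end{cor}

\subsection{Convergence rates under a quadratic privacy budget}

One may ask whether the slow rates come from adding up the privacy levels. Call a mechanism \emph{$\rho$-concentrated} if changing one record changes the law of the transcript by at most $\rho s$ in R\'enyi divergence of order $s$, for every $s>1$. By \cite{BS}, an $\eps$-private mechanism is $\eps^2/2$-concentrated, and these parameters add under composition. The mechanisms of \cite{AGH} are therefore $\rho$-concentrated as soon as $\sum_j\alpha_j^2\le2\rho$.

\begin{prop}\label{p:zcdp}
If a mechanism with window $w$ is $\rho$-concentrated and $\kappa_k(P,P')=0$ for some $k>\rho$, then
\[
\TV(\Pi_P,\Pi_{P'})\le2N\,(e^4\rho/k)^{k/2}.
\]
Consequently, for fixed $\rho>0$, Theorem~\ref{th:auc} remains true over $\rho$-concentrated mechanisms. So do the orders $\sqrt n\log n$ and $n\log n$ of $\log N^\star$ in the two examples of Theorem~\ref{th:bin}.
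\end{prop}

\section{Concluding remarks}\label{s:concl}

The table compares our results for $w=2$ and fixed $\eps$ with the performance of one randomized response computed from the whole record.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
& \textit{Whole record (upper bound)} & \textit{Two observations (minimax)}\\
\hline\hline
First passage, $\cT(1,B)$ & $N^{-1/2}+n^{-1}$ & $N^{-1/6+o(1)}+n^{-1}$\\
Time average, $\cI(B)$, $n\ge N^\zeta$ & $N^{-1/2}+n^{-1}\sqrt{\log n}$ & $(\log\log N/\log N)^2$\\
Event ever occurs, $\cP_{\rm bin}$ & $N^\star=O(1)$ & $N^\star=\exp(\Theta(\sqrt n\log n))$\\
\hline
\end{tabular}
\end{center}

The three lines have a common cause. A study with $N$ participants can learn joint laws at about $\log N/\log\log N$ dates and no more. Anything else about the path has to be extrapolated from the model, so the rate depends strongly on the assumptions made on the dynamics.

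Some limits should be kept in mind. The upper bound of Theorem~\ref{th:main} uses convexity, so it does not apply directly to a parametric drift model. In Theorem~\ref{th:fpt} we do not identify the factor $N^{o(1)}$, and we do not find the exponent for $\beta>1$, for state-dependent individual drifts, or under a quadratic budget. Finally, our lower bounds are information-theoretic. Against computationally bounded adversaries, encryption can supply a private memory \cite{FMRT}.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Preliminary results}\label{s:prelim}

Constants $c,C>0$ may change from line to line. They depend only on the parameters fixed in the statement being proved, and never on $n$ or $N$. We write $\|\mu\|$ for the total mass of $|\mu|$, and $\varphi_u$ for the centred Gaussian density with variance $u$.

\subsection{Local functions}

The sequence $\kappa_k$ is nondecreasing and bounded by $\|P-P'\|\le2$, and $x\mapsto(\lambda/x)^x$ decreases on $[\lambda,\infty)$. Therefore
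\begin{gather}
D_{\eps/3}\le N^{-1/2}\quad\Longrightarrow\quad\kappa_k\le(3k/\eps)^kN^{-1/2}\ \text{ for all }k,\label{eq:up}\\
m\ge\lambda\ \text{ and }\ \kappa_k=0\text{ for all }k<m\quad\Longrightarrow\quad D_\lambda\le(\lambda/m)^m\|P-P'\|.\label{eq:low}
\end{gather}

Fix a point $o\in E$ and put $\bm o=(o,\dots,o)$. For $x\in E^{n+1}$, let $x^{(j)}=(x_0,\dots,x_j,o,\dots,o)$ and $x^{(-1)}=\bm o$.

\begin{lemma}\label{l:sidon}
Let $\Phi$ be a finite sum of local functions with $\Phi(\bm o)=0$. The functions $g_j(x)=\Phi(x^{(j)})-\Phi(x^{(j-1)})$, $0\le j\le n$, are local and sum to $\Phi$. If $\sup\Phi-\inf\Phi\le\eps$, then $\sum_j\|g_j\|_\infty\le3\eps$.
\end{lemma}

\subsection{Technical results}

For $f\in\cH$ and $a>0$, let $S(f)=\P(\max_{[0,1]}(f+W)\ge a)$. Put $\gamma=\beta-1/2\in(0,1/2]$ and $\psi_u(y)=-\varphi_u'(y)=(y/u)\varphi_u(y)$. Since $|\psi_u(y)|\le|y|u^{-3/2}$, and since $a-f(u)\ge a/2$ for small $u$,
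\begin{equation}\label{eq:psi}
|\psi_u(f(s+u)-f(s))|\le Bu^{\gamma-1},\qquad|\psi_u(a-f(u))|\le C.
\end{equation}
Let $\Delta_j=\{u\in(0,1]^j:\ \sum_lu_l\le1\}$, and write $s_l=u_1+\dots+u_l$.

\begin{lemma}\label{l:series}
For $f\in\cH$ we have $S(f)=\sum_{j\ge1}S_j(f)$, where
\[
S_j(f)=\int_{\Delta_j}\psi_{u_1}(a-f(s_1))\prod_{l=2}^j\psi_{u_l}(f(s_l)-f(s_{l-1}))\,du,
\]
and $|S_j(f)|\le C^jj^{-\gamma j}$.
\end{lemma}

A bar over a path denotes its linear interpolation on the grid $\{j/n\}$.

\begin{lemma}\label{l:interp}
If $f\in\cH$, then $\bar f\in\cH$ and $|S(f)-S(\bar f)|\le Cn^{-\beta}$.
\end{lemma}

\begin{lemma}\label{l:holder}
Under any $P\in\cI(B)$, the variable $A=\int_0^1X_t\,dt$ has a density that is bounded and H\"older continuous of order $1/3$, with constants depending only on $B$.
\end{lemma}

\section{Proof of main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main}}

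\noindent\textbf{Step 1: one individual.} Write $D=D_{33\eps}(P,P')$. Fix $i$ and a transcript $z$ outside the null set of Definition~\ref{d:priv}. The function
\begin{equation}\label{eq:Phi}
\Phi(x)=\log G_i(z,x)-\log G_i(z,\bm o)
\end{equation}
is a sum of local functions and has oscillation at most $\eps$. By Lemma~\ref{l:sidon}, $\Phi^k$ is a combination of monomials of degree $k$ whose coefficients have absolute sum at most $(3\eps)^k$. Using $k!\ge(k/e)^k$, we get
\[
|Pe^\Phi-P'e^\Phi|\le\sum_{k\ge1}\frac{(3\eps)^k}{k!}\,\kappa_k\le D\sum_{k\ge1}\Big(\frac{3e}{33}\Big)^k\le\frac D3 .
\]
Both $Pe^\Phi$ and $P'e^\Phi$ are at least $e^{-\eps}>1/3$. The ratio $L_i(z)=PG_i(z,\cdot)/P'G_i(z,\cdot)$ therefore satisfies
\[
|L_i-1|\le D,\qquad|1/L_i-1|\le D.
\]

\noindent\textbf{Step 2: all individuals.} By \eqref{eq:rect} and independence, $\Pi_P$ has density $\prod_iPG_i(z,\cdot)$. Hence $d\Pi_P/d\Pi_{P'}=\prod_iL_i$. Moreover, $L_i^{-1}\,d\Pi_P$ is the law of the transcript when individual $i$ alone is drawn from $P'$, so $\int L_i^{-1}d\Pi_P=1$. It follows that
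\[
\int\log L_i\,d\Pi_P\le\int(L_i-1)\,d\Pi_P=\int(L_i-1)(1-1/L_i)\,d\Pi_P\le D^2 .
\]
Summing over $i$ proves (i). For $P,P'\in\cP$, Le Cam's two-point inequality bounds the maximal risk of any estimator from below by
\begin{equation}\label{eq:lecam}
\tfrac12\,|\theta(P)-\theta(P')|\,\big(1-\TV(\Pi_P,\Pi_{P'})\big).
\end{equation}
If $D\le N^{-1/2}$, Pinsker's inequality gives $\TV\le2^{-1/2}$. Since $(1-2^{-1/2})/2>1/7$, the lower bound in (ii) follows.

\medskip
\noindent\textbf{Step 3: duality.} Now put $D=D_{\eps/3}$, $\delta=N^{-1/2}$ and $\omega=\omega_{\eps/3}(\delta)$. Let $\mathcal K\subset\R\times L^1$ be the set of pairs $(t,\mu)$ obtained from $P,P'\in\cP$ by taking $t=\theta(P)-\theta(P')$ and letting $\mu$ be the difference of the two densities of $\bm X$. We write $\mu(p)=Pp-P'p$. The distance $D$ is a seminorm of $\mu$, bounded by the $L^1$ norm.

The set $\mathcal K$ is convex and contains $0$. Multiplying a pair by $\min(1,\delta/D(\mu))$ thus shows that
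\[
t\le\omega+\omega D(\mu)/\delta\qquad\text{on }\mathcal K.
\]
This inequality extends to the norm closure $\overline{\mathcal K}$. That closure is convex, and it is weakly compact by Assumption~\ref{a:ui} and the Dunford--Pettis theorem.

Let $\mathcal B$ be the convex set of functions having a representation as in Section~\ref{s:mech} with $c_0=0$ and cost at most $\omega/\delta$. By the definition of $D$, we have $\sup_{p\in\mathcal B}\mu(p)=\omega D(\mu)/\delta$. Hence
\[
\sup_{(t,\mu)\in\overline{\mathcal K}}\ \inf_{p\in\mathcal B}\ \big(t-\mu(p)\big)\le\omega .
\]
The minimax theorem \cite{Fan} allows the supremum and infimum of a bi-affine function on two convex sets to be exchanged, provided one set is compact and the function is continuous in that variable. It applies here with the weak topology.

So for each $\eta>0$ there is $p\in\mathcal B$ such that $P\mapsto\theta(P)-Pp$ has oscillation at most $\omega+\eta$ on $\cP$. After adding a constant $c_0$ to $p$, we have $|\theta(P)-Pp|\le(\omega+\eta)/2$ on $\cP$. By Lemma~\ref{l:mech}, the risk of $\widehat\theta_p$ is at most $(\omega+\eta)/2+\omega$. Letting $\eta\to0$ ends the proof. \qed

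\subsection{Proof of Theorem \ref{th:fpt}}

Recall that $r=\gamma/(2+2\gamma)$. All the terms $o(1)$ below are independent of $n$. Steps 1 and 2 prove the upper bound, and Steps 3 to 5 the lower bound.

\medskip
\noindent\textbf{Step 1: a trigonometric approximation of $S$.} Let $k$ be the largest integer with $k^{(1+\gamma)k}\le N^{1/2}$. Then $k$ is of order $\log N/\log\log N$, and
\begin{equation}\label{eq:k}
k^k=N^{1/(2+2\gamma)+o(1)},\qquad C^k=N^{o(1)}.
\end{equation}
Fourier inversion and the substitution $v=u\xi^2/2$ give
\begin{equation}\label{eq:fourier}
\psi_u(y)=\frac1\pi\int_0^\infty\xi\sin(\xi y)\,e^{-u\xi^2/2}\,d\xi=\frac1{\pi u}\int_0^\infty\sin\big(y\sqrt{2v/u}\big)\,e^{-v}\,dv .
\end{equation}
For $u\in\Delta_j$, $v\in(0,\infty)^j$ and a path $x$, put $\xi_l=\sqrt{2v_l/u_l}$ and
\[
M_{u,v}(x)=\sin\big(\xi_1(a-x(s_1))\big)\prod_{l=2}^j\sin\big(\xi_l(x(s_l)-x(s_{l-1}))\big).
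\]
By independence of the Brownian increments,
\[
\E M_{u,v}(f+W)=M_{u,v}(f)\prod_le^{-v_l}.
\]
The Brownian noise thus supplies exactly the damping factors in \eqref{eq:fourier}.

Let $f\in\cH$. By \eqref{eq:psi}, the region $u_1<1/N$ contributes at most $C^j/N$ to $S_j(f)$. Set
\[
\sigma=\sum_{l=1}^j\big(v_l+\log(1/u_l)\big).
\]
On the region $u_1\ge1/N$, we bound the first sine by $1\le Nu_1^\gamma$ and the others by $B\sqrt{2v_l}\,u_l^\gamma$. As $\gamma\le1/2$, this gives
\[
|\E M_{u,v}(f+W)|\le NC^j\prod_{l=1}^je^{-v_l/2}u_l^\gamma\le NC^je^{-\gamma\sigma}.
\]
The measure $\mathfrak m_j=\prod_ldu_l\,dv_l/u_l$ is Lebesgue measure in the $2j$ nonnegative variables $v_l$ and $\log(1/u_l)$, whose sum is $\sigma$. The last bound is therefore integrable. By \eqref{eq:fourier} and Fubini's theorem, the region $u_1\ge1/N$ contributes to $S_j(f)$ the integral of $\pi^{-j}\,\E M_{u,v}(f+W)$ against $\mathfrak m_j$.

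Let $\Lambda=(4/\gamma)\log N$. The part of this integral where $\sigma>\Lambda$ is at most
\[
NC^je^{-\gamma\Lambda/2}(2/\gamma)^{2j}\le C^j/N.
\]
Put $\mathcal A_j=\{u\in\Delta_j,\ u_1\ge1/N,\ \sigma\le\Lambda\}$. With Lemma~\ref{l:series}, we obtain, uniformly in $f\in\cH$,
\begin{equation}\label{eq:approx}
\Big|S(f)-\sum_{j=1}^k\pi^{-j}\int_{\mathcal A_j}\E M_{u,v}(f+W)\,d\mathfrak m_j\Big|\le C^k\big(k^{-\gamma k}+N^{-1}\big)=N^{-r+o(1)}.
\end{equation}
The total mass in this approximation is small. We have $\mathfrak m_j(\mathcal A_j)\le\Lambda^{2j}/(2j)!$, and $2k\le\Lambda$ for large $N$. Hence
\begin{equation}\label{eq:mass}
\sum_{j=1}^k\mathfrak m_j(\mathcal A_j)\le\Big(\frac{e\Lambda}{2k}\Big)^{2k}\le(C\log\log N)^{2k}=N^{o(1)}.
\end{equation}

\noindent\textbf{Step 2: bounding the modulus.} Let $w=2$. Take $P,P'\in\cT(\beta,B)$ with $D_{\eps/3}(P,P')\le N^{-1/2}$. Let $V$ be independent of $X$ and consist of independent Brownian bridges on the grid intervals. Given $f$, the process $\bar X+V$ has the law of $\bar f+W$.

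For fixed $V$ and $s$, the value $(\bar X+V)(s)$ is a local function of $\bm X$. Apply the subtraction formula to the sines with $l\ge2$, and group the factors by the date $s_l$ that they involve. This writes $M_{u,v}(\bar X+V)$ as a sum of $2^{j-1}$ monomials of degree $j$. For $j\le k$, its means under $P$ and $P'$ thus differ by at most $2^k\kappa_k$.

Apply \eqref{eq:approx} to $\bar f$, and integrate over the two laws of $f$. By Lemma~\ref{l:interp}, \eqref{eq:mass} and \eqref{eq:up},
\[
|\theta(P)-\theta(P')|\le Cn^{-\beta}+N^{-r+o(1)}+N^{o(1)}(6k/\eps)^kN^{-1/2}.
\]
The last term is $N^{-r+o(1)}$ by \eqref{eq:k}. Theorem~\ref{th:main} gives the upper bound.

For $w=1$, replace $(\bar X+V)(s_l)$ by $X_{\lfloor ns_l\rfloor/n}$, which is within $Cn^{-1/2}$ of it in $L^1$. On $\mathcal A_j$ we have $\xi_l\le\sqrt{2\Lambda}\,N^{2/\gamma}$. The mean of $M_{u,v}$ therefore changes by at most $Ck\sqrt\Lambda\,N^{2/\gamma}n^{-1/2}$. This is at most $N^{-1+o(1)}$ when $n\ge N^{5/\gamma}=N^{10/(2\beta-1)}$, and the rest of the argument is unchanged.

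\medskip
\noindent\textbf{Step 3: the discretization term.} The trend $f_n(t)=Bn^{1-\beta}\operatorname{dist}(t,n^{-1}\mathbb Z)$ lies in $\cH$ and vanishes on the grid. The laws of $W$ and $f_n+W$ are thus at $D_\lambda$-distance zero.

We have $f_n\ge0$, and $f_n\ge Bn^{-\beta}/4$ on a set $T_n\subset[1/8,7/8]$ of measure at least $1/4$. Hence
\[
S(f_n)-S(0)\ge\P\big(\operatorname{argmax}W\in T_n,\ a-Bn^{-\beta}/4\le\max W<a\big)\ge cn^{-\beta}.
\]
The last inequality holds because the joint density of $(\operatorname{argmax}W,\max W)$ is bounded below on $[1/8,7/8]\times[a/2,a]$. By Theorem~\ref{th:main}, $\cR_N\ge cn^{-\beta}$.

\medskip
\noindent\textbf{Step 4: two populations that are close for $D_{33\eps}$.} Let $m\ge33$ be the least integer such that, with $h=1/(4m)$,
\begin{equation}\label{eq:m}
2\,(33\eps/m)^m(Bh^\gamma)^m\le N^{-1/2}.
\end{equation}
Then $m^m=N^{1/(2+2\gamma)+o(1)}$ and $C^m=N^{o(1)}$. If $n<4m$, Step 3 already gives the full lower bound for large $N$. We therefore assume $n\ge4m$.

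For $1\le l\le m$, define a block and a tent function by
\[
I_l=\big(\tfrac12+(2l-2)h,\ \tfrac12+(2l-1)h\big),\qquad\tau_l(t)=Bh^{\beta-1}\operatorname{dist}(t,I_l^c).
\]
For any signs $\chi_l=\pm1$, the trend $f=\sum_l\chi_l\tau_l$ satisfies $|f(t)-f(s)|\le B\min(h^{\beta-1}|t-s|,h^\beta)$, so it lies in $\cH$. Let $P^\pm$ be the law of $f+W$ when $\chi$ is uniform on $\{\prod_l\chi_l=\pm1\}$.

Describe a path by its restriction to the complement of the blocks, together with its deviation from the chord on each block. Given $\chi$, these $m+1$ components are independent. The first has a law $\mathbb O$ that does not depend on $\chi$. The deviation on $I_l$ has the law $\mathbb B_l^{\chi_l}$ of a Brownian bridge plus $\chi_l\tau_l$. Summing over the signs gives
\begin{equation}\label{eq:tensor}
P^+-P^-=2\,\mathbb O\otimes\bigotimes_{l=1}^m\tfrac12\big(\mathbb B_l^+-\mathbb B_l^-\big).
\end{equation}

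A window meets at most one block, because $1/n\le h$. A monomial of degree less than $m$ thus ignores some block, and \eqref{eq:tensor} gives $\kappa_j(P^+,P^-)=0$ for $j<m$.

The tent only shifts the midpoint of the bridge, by $\pm Bh^\beta/2$, and this midpoint has standard deviation $\sqrt h/2$. Hence $\|\frac12(\mathbb B_l^+-\mathbb B_l^-)\|\le Bh^\gamma$, and $\|P^+-P^-\|\le2(Bh^\gamma)^m$. By \eqref{eq:low} and \eqref{eq:m},
\[
D_{33\eps}(P^+,P^-)\le N^{-1/2}.
\]

\noindent\textbf{Step 5: their first-passage probabilities.} Given the path outside the blocks, let $p_l^\pm$ be the probability of staying below $a$ on $I_l$ when $\chi_l=\pm1$. By monotonicity, $e_l=(p_l^--p_l^+)/2$ is nonnegative. By \eqref{eq:tensor},
\[
|\theta(P^+)-\theta(P^-)|=2\,\E_{\mathbb O}\Big[\one_{\{X<a\text{ outside the blocks}\}}\prod_{l=1}^me_l\Big].
\]

Suppose the distances below $a$ at the two ends of $I_l$ are $x\sqrt h$ and $x'\sqrt h$, with $x,x'\in[1,2]$. Conditioning on the midpoint gives $p_l^\pm=J(\mp Bh^\gamma/2)$, where
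\[
J(z)=\E\big[(1-e^{-4xY})(1-e^{-4x'Y})\one_{\{Y>0\}}\big],\qquad Y\sim\mathcal N\Big(\frac{x+x'}2+z,\ \frac14\Big).
\]
The derivative $J'(z)$ is positive and continuous in $(z,x,x')$, so it is bounded below on $[-1,1]\times[1,2]^2$. For large $N$, this yields $e_l\ge ch^\gamma$.

By the reflection principle, $W$ stays below $a$ up to time $1/2$ and ends in $[a-2\sqrt h,a-\sqrt h]$ with probability at least $ch$. Started in this interval, it stays below $a$ for a time $h$ and ends in the same interval with probability at least $c$, by scaling. Applying this $2m$ times, we find
\[
|\theta(P^+)-\theta(P^-)|\ge ch\,c^{2m}(ch^\gamma)^m=m^{-\gamma m}e^{-O(m)}=N^{-r-o(1)}.
\]
Theorem~\ref{th:main} and Step 3 complete the proof. \qed

\subsection{Proof of Theorem \ref{th:auc}}

Integration by parts gives $A=\int_0^1X_t\,dt=\int_0^1(1-t)\,dX_t$.

\medskip
\noindent\textbf{Step 1: characteristic functions.} Let $k=\lfloor c_0\log N/\log\log N\rfloor$ with $c_0=\min(1,\zeta)/20$, so that $k^k\le N^{c_0}$ for large $N$. Take $P,P'\in\cI(B)$ with $D_{\eps/3}(P,P')\le N^{-1/2}$. We show that, for a small constant $c_1\le1$ and large $N$,
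\begin{equation}\label{eq:cf}
\big|\E_Pe^{i\xi A}-\E_{P'}e^{i\xi A}\big|\le5e^{-k}\qquad\text{for }|\xi|\le\Omega:=c_1k^{3/2}.
\end{equation}

Put $A_k=k^{-1}\sum_{l=1}^kX_{l/k}$ and $U=A-A_k$. Then $U=\int h\,dX$ with $h$ deterministic and $|h|\le1/k$. Hence $\|U\|_{L^k}\le C/\sqrt k$ under every law of $\cI(B)$. For $c_1$ small enough,
\[
\E\Big|e^{i\xi A}-e^{i\xi A_k}\sum_{j<k}\frac{(i\xi U)^j}{j!}\Big|\le\frac{(Cc_1k)^k}{k!}\le e^{-k}.
\]
The variable $U$ is also the integral of $X$ against a signed measure of total variation $2$. The truncated series is therefore a mixture of the variables
\[
e^{i\xi A_k}X_{s_1}\cdots X_{s_j},\qquad j<k,
\]
with total weight at most $\sum_{j<k}(2\Omega)^j/j!\le k^{2k}$.

We modify each of these variables twice. First we clip the factors $X_{s_l}$ to $[-k,k]$. Since $\max|X|\le B+\max|W|$, the Cauchy--Schwarz inequality bounds the $L^1$ error by $(C\sqrt k)^ke^{-ck^2}$. Next we round all dates, including those in $A_k$, down to the grid. Since $\E|X_t-X_s|\le C|t-s|^{1/2}$, this costs at most $Ck^{k+2}n^{-1/2}$.

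The exponential is a product of $k$ factors of the form $\cos+i\sin$. Expanding it turns the modified variable into a combination of $2^k$ monomials of degree $2k$, with coefficients of modulus at most $k^k$. For large $k$, the left side of \eqref{eq:cf} is thus at most
\[
2e^{-k}+k^{4k}\big(e^{-ck^2}+n^{-1/2}+\kappa_{2k}\big).
\]
By \eqref{eq:up}, $\kappa_{2k}\le k^{3k}N^{-1/2}$ for large $k$. Our choice of $c_0$ makes each of the last three terms at most $e^{-k}$, which proves \eqref{eq:cf}.

\medskip
\noindent\textbf{Step 2: the upper bound.} Let $K$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put $K_\Omega(y)=\Omega K(\Omega y)$, and let $\Psi_P$ be the distribution function of $A$ under $P$. By Lemma~\ref{l:holder} and a first-order Taylor expansion,
\[
\|\Psi_P*K_\Omega-\Psi_P\|_\infty\le C\Omega^{-4/3}\le Ck^{-2},
\]
and likewise for $P'$. The left side of \eqref{eq:cf} is also at most $C|\xi|$, because $\E|A|\le C$. Fourier inversion then gives
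\[
\|(\Psi_P-\Psi_{P'})*K_\Omega\|_\infty\le C\int_0^\Omega\min\big(1,e^{-k}/\xi\big)\,d\xi\le Cke^{-k}.
\]
Hence $\omega_{\eps/3}(N^{-1/2})\le Ck^{-2}$, and Theorem~\ref{th:main} gives the upper bound.

\medskip
\noindent\textbf{Step 3: an invisible perturbation.} We work under Wiener measure $\mathbb W$. Let $m=\lceil3\log N/\log\log N\rceil$, and divide $[0,1]$ into $m$ equal intervals $J_l$ with midpoints $z_l$. The signed area between the path and its chord on $J_l$ is
\[
U_l=\int_{J_l}(z_l-t)\,dX_t\sim\mathcal N\big(0,1/(12m^3)\big).
\]
It depends only on the bridge over $J_l$. The remainder $A^\circ=A-\sum_lU_l$ depends only on the values $X_{l/m}$.

Take $\xi=12m^{3/2}$, so that $\E e^{i\xi U_l}=e^{-6}$. We expand
\[
e^{i\xi(A-a)}=e^{i\xi(A^\circ-a)}\sum_{T\subset\{1,\dots,m\}}e^{-6(m-|T|)}\prod_{l\in T}\big(e^{i\xi U_l}-e^{-6}\big).
\]
Let $Y$ be the part of the right side with $|T|\le m/2$, and put $H=\operatorname{Im}(e^{i\xi(A-a)}-Y)$.

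The variable $H$ is orthogonal to every bounded function of at most $m/2$ values of $X$. Indeed, a set $T$ with $|T|>m/2$ contains an index $l$ such that none of the corresponding dates is interior to $J_l$. The factor $e^{i\xi U_l}-e^{-6}$ is then centred and independent of everything else in the product. In particular, $\E H=0$.

Expanding the products shows that $Y$ is a combination of exponentials $\exp(i\xi\int h\,dX)$ with $h$ deterministic and $|h|\le1$. The coefficients have absolute sum at most $e^{-3m}3^m\le e^{-m}$. Thus $|Y|\le e^{-m}$ and $|H|\le2$.

\medskip
\noindent\textbf{Step 4: the lower bound.} The integrand in the martingale representation of $\exp(i\xi\int h\,dX)$ has modulus
\[
\xi\,|h(t)|\exp\Big(-\frac{\xi^2}2\int_t^1h(s)^2\,ds\Big).
\]
Therefore $H=\int_0^1\vartheta_t\,dX_t$, with
\[
|\vartheta_t|\le\xi(1-t)e^{-\xi^2(1-t)^3/6}+\xi e^{-m}\le C\xi^{1/3}\le C\sqrt m.
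\]
Define $dP^\pm=(1\pm\eta H)\,d\mathbb W$ with $\eta=c_2/\sqrt m$ and $c_2\le1/4$. The density processes stay above $1/2$. By Girsanov's theorem, $X$ has under $P^\pm$ a drift bounded by $2\eta\sup_t|\vartheta_t|$. For small $c_2$ this is at most $B$, so $P^\pm\in\cI(B)$.

By Step 3, $\kappa_j(P^+,P^-)=0$ for $j<m/4$. For large $N$, \eqref{eq:low} gives
\[
D_{33\eps}(P^+,P^-)\le2(132/m)^{m/4}\le N^{-1/2}.
\]
Under $\mathbb W$ the variable $A$ has density $\varphi_{1/3}$. Two integrations by parts give
\[
\E[H\one_{\{A\le a\}}]=-\varphi_{1/3}(a)/\xi+O(\xi^{-2})+O(e^{-m}).
\]
Hence $|\theta(P^+)-\theta(P^-)|\ge c\eta/\xi\ge cm^{-2}$. Theorem~\ref{th:main} gives the lower bound, for every $n$. \qed

\subsection{Proof of Theorem \ref{th:bin} and Corollary \ref{cor:pan}}

The uniform distance from $F$ to the polynomials of degree less than $d$ exceeds $1/3$. By the Hahn--Banach theorem, there is a signed measure $\mu$ with $\|\mu\|=1$ that annihilates these polynomials and satisfies $\mu(F)>1/3$. Since $d\ge1$, it annihilates constants. So $P=2\mu^+$ and $P'=2\mu^-$ are probability measures, and $\theta(P)-\theta(P')>2/3$.

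A monomial of degree $k<d/w$ depends on fewer than $d$ bits. Thus $\kappa_k(P,P')=0$ for $k<d/w$. Suppose that
\[
N\le\tfrac14\big(d/(33w\eps)\big)^{2d/w}.
\]
This forces $d/w\ge33\eps$, and \eqref{eq:low} gives $D_{33\eps}(P,P')\le N^{-1/2}$. By Theorem~\ref{th:main}, $\cR_N\ge2/21>1/20$. This proves the lower bound on $N^\star$.

For the upper bound, compose an approximating polynomial of degree $d$ with a fixed univariate polynomial that is within $1/200$ of $0$ on $[-1/3,1/3]$ and of $1$ on $[2/3,4/3]$. We obtain a multilinear polynomial within $1/200$ of $F$, of degree $d'\le\min(Cd,n+1)$. Its expansion in the variables $2x_j-1$ has at most $(n+2)^{d'}$ terms, with coefficients bounded by $2$. By \eqref{eq:up},
\[
\omega_{\eps/3}(N^{-1/2})\le\tfrac1{100}+2\,(n+2)^{d'}\big(3(n+1)/\eps\big)^{d'}N^{-1/2}.
\]
This is at most $1/50$ for some $N\le(2n/\eps)^{Cd}$, and Theorem~\ref{th:main} then gives $\cR_N\le1/20$. The two examples follow from their approximate degrees.

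Finally, suppose that a counting algorithm has expected error at most $N/20$ on every input. Dividing its output by $N$ gives an estimator of $P(\max_jx_j=1)$ with risk at most $1/20+1/(2\sqrt N)$. For $N\ge125$ this is less than $2/21$. In the range of $N$ of the corollary, this contradicts the bound $\cR_N\ge2/21$. \qed

\subsection{Proof of Proposition \ref{p:zcdp}}

We change the law of one individual at a time. Fix $i$ and the records of the others. Let $\E_{\bm o}$ denote expectation over the transcript when individual $i$ holds $\bm o$. With $\Phi$ as in \eqref{eq:Phi}, $e^{\Phi(x)}$ is the likelihood ratio between the records $x$ and $\bm o$. The R\'enyi bounds of order $s$ in one direction and $s+1$ in the other give, for $s>1$ and every $x$,
\[
\E_{\bm o}e^{s|\Phi(x)|}\le e^{\rho s(s-1)}+e^{\rho s(s+1)}\le2e^{2\rho s^2}.
\]
In particular, for almost every transcript, the local functions $g_j$ of Lemma~\ref{l:sidon} have moments of all orders under $P$ and $P'$. By truncation and dominated convergence, $\kappa_k=0$ then implies $P\Phi^l=P'\Phi^l$ for $l\le k$.

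Since $\sum_{l>k}|\Phi|^l/l!\le s^{-k}e^{s|\Phi|}$, the total variation caused by the change is
\[
\tfrac12\,\E_{\bm o}\big|Pe^\Phi-P'e^\Phi\big|\le2s^{-k}e^{2\rho s^2}.
\]
Take $s=\sqrt{k/\rho}$, integrate over the other records, and sum over $i$. This proves the inequality.

The lower bounds now follow from \eqref{eq:lecam}. For Theorem~\ref{th:auc}, use the same pair $P^\pm$ with $m=\lceil9\log N/\log\log N\rceil$ and $k=\lfloor m/4\rfloor$. For Theorem~\ref{th:bin}, use the same pair $P,P'$ with $k=\lceil d/w\rceil-1$. The upper bounds follow by taking $\eps=\min(1,\sqrt{2\rho})$. \qed

\section{Proof of preliminary results}\label{s:proofprelim}

\subsection{Proof of Lemma \ref{l:sidon}}

Write $\Phi=\sum_{j=0}^n\phi_j$, where $\phi_j$ depends on $(x_{j-1},x_j)$, or on $x_j$ alone if $w=1$ or $j=0$. Coordinate $j$ enters only $\phi_j$ and $\phi_{j+1}$. Hence $g_j$ depends only on the coordinates allowed for $\phi_j$. The sum of the $g_j$ telescopes to $\Phi$.

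Let $J$ be a residue class modulo $3$ in $\{0,\dots,n\}$. Choose the coordinates $(x_{j-1},x_j)$, $j\in J$, arbitrarily, and set the others equal to $o$. For $J'\subset J$, let $y^{J'}$ be obtained from $x$ by resetting $x_j$ to $o$ for $j\in J\setminus J'$. No function $\phi_l$ involves two coordinates of $J$, and the coordinate that follows each $j\in J$ equals $o$. Therefore
\[
\Phi(y^{J'})-\Phi(y^\emptyset)=\sum_{j\in J'}g_j(x).
\]
Compare $J'=\{j\in J:g_j(x)>0\}$ with its complement in $J$. This gives $\sum_{j\in J}|g_j(x)|\le\eps$. The functions $g_j$, $j\in J$, depend on disjoint sets of coordinates, so $\sum_{j\in J}\|g_j\|_\infty\le\eps$. Adding the three classes proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:series}}

Let $\varrho$ be the law of the first time at which $f+W$ reaches $a$. For $t\in(0,1]$, the strong Markov property gives, for almost every $y>0$,
\[
\varphi_t(y+a-f(t))=\int_{(0,t)}\varphi_{t-s}(y-f(t)+f(s))\,\varrho(ds).
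\]
For $y$ in a compact subset of $(0,\infty)$, the integrand and its $y$-derivative are bounded in $(s,t)$, because $f$ is uniformly continuous. The identity therefore holds for all $y>0$ and can be differentiated in $y$. We do so, and then integrate over $t\in(0,T)$, where $T\le1$:
\[
\int_0^T\psi_t(y+a-f(t))\,dt=\int_{(0,T)}\int_0^{T-s}\psi_u(y-f(s+u)+f(s))\,du\,\varrho(ds).
\]

We now let $y\downarrow0$. The left side converges by bounded convergence. On the right, split the integrand into $\psi_u(y)$ and a remainder. The first part has integral
\[
\int_0^{T-s}\psi_u(y)\,du=\P\Big(\max_{[0,T-s]}W\ge y\Big),
\]
which increases to $1$. Since $\|\psi_u'\|_\infty\le u^{-3/2}$, the remainder is bounded by $Bu^{\gamma-1}$. It converges to $-\psi_u(f(s+u)-f(s))$, because $\psi_u$ is odd.

As $T$ is arbitrary and $\varrho(\{1\})=0$, we obtain on $(0,1]$
\[
\varrho(dt)=\Big(\psi_t(a-f(t))+\int_{(0,t)}\psi_{t-s}(f(t)-f(s))\,\varrho(ds)\Big)\,dt .
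\]
Iterate this equation $j$ times and integrate over $(0,1]$. The result is $S(f)=S_1(f)+\dots+S_j(f)$ plus a remainder. By \eqref{eq:psi} and Dirichlet's integral, the remainder is at most $(B\Gamma(\gamma))^j/\Gamma(1+\gamma j)$, which tends to zero. The same integral and Stirling's formula give
\[
|S_j(f)|\le\frac{C\,(B\Gamma(\gamma))^{j-1}}{\Gamma(2+\gamma(j-1))}\le C^jj^{-\gamma j}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:interp}}

Let $U$ be uniform on $[0,1)$, and put $T_t=\lfloor nt+U\rfloor/n$. Then $T_t$ is nondecreasing in $t$, $\E T_t=t$ and $\bar f(t)=\E f(T_t)$. By Jensen's inequality, $|\bar f(t)-\bar f(s)|\le B|t-s|^\beta$, so $\bar f\in\cH$. Also $\|f-\bar f\|_\infty\le Bn^{-\beta}$.

It remains to show that $\P(|\max(f+W)-a|\le\eta)\le C\eta$, and we may assume $\eta\le a/2$. On this event the maximum is attained in some interval $[t,2t]$ with $t=2^{-i}$, $i\ge1$. The maximum over $[t,2t]$ equals $W_t+V_t$, where $V_t$ is independent of $W_t$ and
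\[
V_t\le B(2t)^\beta+\max_{s\in[t,2t]}(W_s-W_t).
\]
At a point $y\ge a/2$, the density of $W_t+V_t$ is
\[
\E\varphi_t(y-V_t)\le\varphi_t(a/4)+t^{-1/2}\,\P(V_t>a/4)\le Ct^{-1/2}e^{-c/t}.
\]
These bounds are summable over dyadic $t$, which proves the claim. \qed

\subsection{Proof of Lemma \ref{l:holder}}

Let $M_t=\int_0^t(1-s)\,dX_s$, so that $M_1=A$. Put
\[
v(s,t)=\int_s^t(1-u)^2\,du\ge(1-s)^2(t-s)/3.
\]
Let $\phi$ be a smooth, compactly supported probability density. It\^o's formula for $s\mapsto(\phi*\varphi_{v(s,t)})(M_s-x)$ gives
\begin{equation}\label{eq:duhamel}
\E\phi(M_t-x)=(\phi*\varphi_{v(0,t)})(-x)+\int_0^t(1-s)\,\E\big[b_s\,(\phi*\varphi'_{v(s,t)})(M_s-x)\big]\,ds.
\end{equation}
The function $Q(t)=\sup_x\E\phi(M_t-x)$ is bounded. For integrable $g$, we have $\E|(\phi*g)(M_s-x)|\le\|g\|_1Q(s)$. Since $\|\varphi_v'\|_1\le v^{-1/2}$, it follows that
\[
Q(t)\le Ct^{-1/2}+C\int_0^t(t-s)^{-1/2}Q(s)\,ds .
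\]
Iterating this inequality gives $Q(t)\le Ct^{-1/2}$, with $C$ independent of $\phi$.

Now take $t=1$ in \eqref{eq:duhamel}, and compare $x$ with $x+h$, where $0<h\le1$. We have $v(s,1)=(1-s)^3/3$ and $\|\varphi_v'(\cdot+h)-\varphi_v'\|_1\le\min(2v^{-1/2},h/v)$. Hence
\[
|\E\phi(A-x-h)-\E\phi(A-x)|\le Ch+C\int_0^1s^{-1/2}\min\big((1-s)^{-1/2},\,h(1-s)^{-2}\big)\,ds\le Ch^{1/3},
\]
as one sees by splitting the integral at $1-s=h^{2/3}$. The mollified laws of $A$ thus have uniformly bounded and uniformly H\"older densities. Letting $\phi$ tend to the Dirac mass and applying the Arzel\`a--Ascoli theorem proves the lemma. \qed

\end{document}
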